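# On the exact cost of adaptation in partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the linear part of a Gaussian partial linear model when the Sobolev ball containing the nuisance function is unknown. Golubev and Härdle constructed an adaptive estimator whose risk has optimal terms of the first and second order. We determine the next term of the optimal adaptive risk. It has order $n^{-2}$ and an explicit positive constant, which takes one value when only the radius is unknown and a larger value when the smoothness is unknown too. We prove a lower bound for all estimators and construct an estimator that attains it. Choosing the smoothing parameters by unbiased risk minimization does not attain it.

*Mathematics Subject Classification.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Adaptation, third order risk, Pinsker filter, partial linear model.

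## 1 Introduction

Suppose that we wish to estimate $\theta\in\mathbf R^d$ from

$$Y_i=\theta^TZ_i+m(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

The errors $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma$ known. The $X_i$ are i.i.d. uniform on $[0,1]$ and independent of the errors, and the nuisance function $m$ has integral zero. The nonrandom vectors $Z_i$ form the rows of a matrix $Z$. We require only that $V=Z^TZ/n$ be nonsingular.

For smooth $m$, many estimators have risk $\{1+o(1)\}\sigma^2V^{-1}/n$; see Heckman (1986) and Speckman (1988). To choose among them one needs further terms, which Linton (1995) computed for kernel estimators. Golubev and Härdle (1997, 2000, 2002) solved the second order minimax problem over a Sobolev ball of integer smoothness $\beta$ and radius $L$. Theorem 3 of their 1997 paper gives an estimator that uses $\beta$ but not $L$ and satisfies, for bounded $\theta$,

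$$\mathbf E(\hat\theta-\theta)(\hat\theta-\theta)^T\le\frac{\sigma^2V^{-1}}n\left(1+\frac{\{1+o(1)\}P_n(\beta,L)}n\right). \tag{2}$$

Here $P_n\asymp n^{1/(2\beta+1)}$, and $\sigma^2P_n/n$ is the linear minimax risk of Pinsker (1980) for recovering $m$. Results of the same accuracy were obtained for shift and period estimation by Dalalyan, Golubev and Tsybakov (2006) and Castillo (2007). For the shift, Dalalyan (2007) adapted to both smoothness and radius without sample splitting.

The remainder $o(P_n)$ may diverge. Hence (2) does not show whether adaptation has a cost, and it cannot rank adaptive procedures. More is known about estimation of a Gaussian mean with unit noise variance. For ordered smoothers with oracle risk $R$, Kneip (1994) obtained an excess risk $O(\sqrt R)$. Chernousova, Golubev and Krymova (2013) reduced it to $O(\log R)$, and Bellec and Yang (2020) to an unspecified absolute constant. Allard (2025) refined Pinsker's expansion for a known ellipsoid. None of these results identifies an optimal additive constant for adaptation.

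Our purpose is to find this constant in model (1). We construct an estimator $\theta^*$ such that, uniformly in $\theta\in\mathbf R^d$ and in $m$ from the ball,

$$\mathbf E(\theta^*-\theta)(\theta^*-\theta)^T\le\frac{\sigma^2V^{-1}}n\left(1+\frac{P_n(\beta,L)+\kappa_p(\beta)+o(1)}n\right). \tag{3}$$

Here $p=1$ if only $L$ is unknown, and $p=2$ if both $\beta$ and $L$ are unknown. The constants are explicit, $0<\kappa_1<\kappa_2$, and no estimator can lower them on any nondegenerate range of the unknown parameters.

Let $\psi_1,\psi_2,\dots$ be orthonormal functions on $[0,1]$ with integral zero, and let $0\le b_1\le b_2\le\dots$. We assume that

$$b_k=k+O(1),\qquad \sup_x\sum_{k\le j}\psi_k^2(x)\le Cj,\qquad \psi_k\text{ is a polynomial if }b_k=0. \tag{4}$$

For real $\beta\ge1$ put

$$W(\beta,L)=\Big\{m=\sum\nu_k\psi_k:\ \sum(\pi b_k)^{2\beta}\nu_k^2\le L\Big\}.$$

The cosine basis with $b_k=k$ is one example. The class $\{\int(m^{(\beta)})^2\le L,\ \int m=0\}$ of Golubev and Härdle is another. For it, $\psi_k$ and $(\pi b_k)^{2\beta}$ are the eigenfunctions and eigenvalues of the form $\int(m^{(\beta)})^2$. The first condition in (4) is then formula (8) of their 1997 paper. The second follows by applying $\|f\|_\infty^2\le C(\|f\|_2^2+\|f\|_2^{2-1/\beta}\|f^{(\beta)}\|_2^{1/\beta})$ on the span of $\psi_1,\dots,\psi_j$. When $\beta$ is unknown, the system $(\psi_k,b_k)$ is held fixed as $\beta$ varies.

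Section 2 defines the constants and states the lower bound. Section 3 computes the risk of estimators based on a data-dependent filter. Section 4 gives the filter that achieves (3), and Section 5 contains the proofs.

## 2 A lower bound

Fix a unit vector $e\in\mathbf R^d$ and define the normalized excess risk

$$r_n(\hat\theta;\theta,m)=n\Big[\frac n{\sigma^2}\mathbf E\{e^TV^{1/2}(\hat\theta-\theta)\}^2-1\Big].$$

All our bounds are uniform in $e$ and $Z$. Thus (3) means $r_n\le P_n+\kappa_p+o(1)$.

The Pinsker filter $h(\beta,w)$ with bandwidth $w$ has coordinates

$$h_k=1-q_k,\qquad q_k=\min(1,t_k^\beta),\qquad t_k=b_k/w .$$

Let $w$ solve $\sum q_kh_k=nL\sigma^{-2}(\pi w)^{-2\beta}$, so that $w\asymp n^{1/(2\beta+1)}$, and denote the resulting filter by $h^\circ$. The quantity in (2) is

$$P_n(\beta,L)=\sum_kh_k^\circ=\min_{w'>0}\Big\{\frac{nL}{\sigma^2(\pi w')^{2\beta}}+\sum_kh_k^2(\beta,w')\Big\}. \tag{5}$$

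The second equality holds because the expression in braces is convex in $(w')^{-\beta}$ and stationary at $w$.

Write $q(t)=t^\beta$. The functions

$$\varphi_1(t)=\sqrt{\beta+1},\qquad \varphi_2(t)=\sqrt{\beta+1}\,\{1+(\beta+1)\log t\}$$

are orthonormal in $L_2([0,1],q\,dt)$. They span the changes of $\log q_k$ caused by changing $w$ and $\beta$. For a function $F$ on $[0,1]$, let $[F]_p$ be the $p\times p$ matrix with entries $\int_0^1\varphi_i\varphi_jFq\,dt$. Define

$$\kappa_p(\beta)=-\frac2\pi\int_0^\infty\log\det\Big[\frac{s^2}{s^2+4q^2}\Big]_p\,ds-\operatorname{tr}[4q^2-2q^3]_p,\qquad p=1,2. \tag{6}$$

By dominated convergence, $\kappa_p$ is continuous in $\beta$.

Throughout, $\mathcal U=[\beta_1,\beta_2]\times[L_1,L_2]$ with $1\le\beta_1\le\beta_2$ and $0<L_1<L_2$. We take $p=1$ if $\beta_1=\beta_2$, and $p=2$ otherwise.

**Theorem 1** *With the infimum taken over all estimators,*

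$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{(\beta,L)\in\mathcal U}\ \sup_{\theta\in\mathbf R^d,\ m\in W(\beta,L)}\big\{r_n(\hat\theta;\theta,m)-P_n(\beta,L)-\kappa_p(\beta)\big\}\ge0 .$$

The estimator may depend on $\mathcal U$, and $\mathcal U$ may be arbitrarily small.

To see that $0<\kappa_1<\kappa_2$, use $-\log(1-x)\ge x$. For $i=1,2$ it gives

$$-\frac2\pi\int_0^\infty\log\Big(\int_0^1\frac{s^2\varphi_i^2\,q}{s^2+4q^2}\,dt\Big)ds\ge\int_0^12q\cdot\varphi_i^2q\,dt>\int_0^1(4q^2-2q^3)\varphi_i^2q\,dt .$$

Both inequalities follow, since the determinant in (6) is at most the product of its diagonal entries. As an example,

$$\kappa_1(1)=-\frac4\pi\int_0^\infty\log\{s^2\log(1+s^{-2})\}\,ds-\frac65\approx1.18 .$$

Remark 1. The lower bound concerns unrestricted $\theta$. A known bound on $\theta$ permits a gain of order $n^{-2}$ even without a nuisance function; see Bickel (1981).

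## 3 An upper bound

We now express $r_n$, up to $o(1)$, as a risk in a Gaussian sequence model. Put

$$M=\lfloor n^{0.35}\rfloor,\qquad N=\lfloor n^{0.6}\rfloor,\qquad\eta=n^{-0.19},\qquad\vartheta_k=\sqrt n\,\nu_k/\sigma .$$

Let $\Psi$ be the $n\times N$ matrix $(\psi_k(X_i))$, and set

$$U=Z(nV)^{-1/2},\qquad G=\Psi^T(I-UU^T)\Psi/n,\qquad\mathcal X=\{\|G-I\|\le\eta/2\}.$$

On $\mathcal X$, let $\hat y$ consist of the first $M$ coordinates of the least squares estimate $G^{-1}\Psi^T(I-UU^T)Y/(\sigma\sqrt n)$. Its conditional covariance $\Gamma$ is the leading $M\times M$ block of $G^{-1}$. Obtain $x$ by adding to $\hat y$ a conditionally independent $\mathcal N(0,(1+\eta)I-\Gamma)$ vector. The conditional covariance of $x$ then does not depend on the design.

Given a measurable filter $\hat h=\hat h(x)\in\mathbf R^M$, define

$$\hat m=\frac\sigma{\sqrt n}\sum_{k\le M}\hat h_k\hat y_k\psi_k,\qquad\hat\theta[\hat h]=(nV)^{-1}Z^T\{Y-\hat m(X)\}. \tag{7}$$

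Off $\mathcal X$, let $\hat m$ be the nuisance part of the least squares fit of $Y$ on $Z$ and those $\psi_k$ with $b_k=0$.

The corresponding sequence model is

$$y_k=\vartheta_k+\varepsilon_k,\qquad x_k=y_k+\sqrt\eta\,z_k,\qquad k\le M, \tag{8}$$

with independent standard normal $\varepsilon_k,z_k$. Its loss is

$$\mathcal L(h)=\sum_{k\le M}(h_ky_k-\vartheta_k)^2+\sum_{k>M}\vartheta_k^2 .$$

For a finite sequence $a$, write $\|a\|_v=\max|a_k|+\sum|a_{k+1}-a_k|$.

**Theorem 2** *Fix $C_0$. Suppose that $\|\hat h\|_v\le C_0$ and that $\hat h_k=1$ whenever $b_k=0$. Then*

$$r_n(\hat\theta[\hat h];\theta,m)=\mathbf E\,\mathcal L(\hat h(x))+o(1),$$

*where the expectation refers to model (8). The remainder is uniform over such filters, all $\theta\in\mathbf R^d$, and all $m\in W(1,C_0)$ for which $\mathbf E\,\mathcal L(\hat h(x))\le C_0M$.*

If $m\in W(\beta,L)$, then $\sum q_k^2\vartheta_k^2\le\sum q_kh_k^\circ$. Therefore

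$$\mathbf E\,\mathcal L(h^\circ)=\sum\{q_k^2\vartheta_k^2+(h_k^\circ)^2\}\le P_n(\beta,L). \tag{9}$$

So $r_n\le P_n+o(1)$ is achievable for a known ball. By Theorem 1, adaptation has a strictly positive cost at order $n^{-2}$.

Remark 2. The estimator (7) is randomized. Averaging it over the auxiliary normal vector removes the randomization and does not increase the risk.

## 4 An adaptive estimator

We start, as do Golubev and Härdle, from the criterion of Mallows (1973),

$$S(h)=\sum_{k\le M}\{(1-h_k)^2x_k^2+2h_k\}.$$

Its minimizer among Pinsker filters will be corrected in directions that lead out of that family. The correction leaves $S$ almost unchanged but reduces the correlation between the filter and the noise.

Fix an integer $J\ge1$. Apply the Gram–Schmidt procedure in $L_2(q\,dt)$ to

$$1,\ \log t,\ q,\ q\log t,\ \dots,\ q^J,\ q^J\log t .$$

This gives a vector function $\varphi(t)=\varphi(t;\beta)$ whose first two coordinates are $\varphi_1,\varphi_2$. Write $[F]=\int_0^1\varphi\varphi^TFq\,dt$. Let $\Pi$ be the projection on the first $p$ coordinates, and put

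$$\Lambda=I-\Pi,\quad D=[2q],\quad B=[4q^2-2q^3],\quad K=I-D\Lambda(\Lambda D^2\Lambda+\Pi)^{-1/2}. \tag{10}$$

These matrices are smooth in $\beta$. To the filter $h(\beta,w)$ attach the vectors

$$\Phi_k=w^{-1/2}\varphi(t_k;\beta)\quad\text{if }0<t_k<1,\qquad\Phi_k=0\quad\text{otherwise}.$$

Let $\mathcal P$ be the set of filters $h(\beta',w')$ with $n^{1/(2J+2)}\le w'\le M/2$. Here $\beta'$ is the known smoothness if $p=1$, and ranges over $[1,J]$ if $p=2$. Put $\ell=\log n$. With minimizers chosen measurably, the filter $h^*$ is defined in three steps.

1. Let $\tilde h=h(\tilde\beta,\tilde w)$ minimize $S$ on $\mathcal P$. A tilde marks quantities evaluated at $(\tilde\beta,\tilde w)$.

2. Let $h^\dagger$ minimize $S$ over the filters
$$\tilde h+s(h-\tilde h)\quad(h\in\mathcal P,\ 0\le s\le1),\qquad\tilde h+s\tilde q\mathbf 1_{\mathcal I}\quad(|s|\le1),$$
where $\mathcal I$ ranges over intervals in $\{1,\dots,M\}$. If $S(h^\dagger)<S(\tilde h)-\ell^6$, set $h^*=h^\dagger$.

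3. Otherwise set
$$h_k^*=\tilde h_k+\tilde q_k\tilde\Phi_k^T\tilde K\hat\gamma,\qquad\hat\gamma=\sum_k\tilde\Phi_k\,\tilde q_k(\tilde q_kx_k^2-1).$$

The second step borrows the search along segments from the star algorithm of Audibert (2007). It takes care of nuisance functions for which Pinsker filters are visibly suboptimal.

**Theorem 3** *There is a sequence $J_n\to\infty$, depending only on $d$, $p$ and $(\psi_k,b_k)$, such that the estimator $\theta^*=\hat\theta[h^*]$ with $J=J_n$ satisfies*

$$\lim_{n\to\infty}\ \sup_{(\beta,L)\in\mathcal U}\ \sup_{\theta\in\mathbf R^d,\ m\in W(\beta,L)}\big\{r_n(\theta^*;\theta,m)-P_n(\beta,L)-\kappa_p(\beta)\big\}=0$$

*for every $\mathcal U$. For fixed $J\ge\beta_2$, the upper limit is at most a number $\epsilon_J$ that tends to zero as $J\to\infty$.*

The estimator does not use $L_1,L_2$, and for $p=2$ it does not use $\beta_1,\beta_2$. It needs no sample splitting. The next statement shows that the first step alone is not enough.

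**Proposition 1** *Fix $\beta$, $L$ and $J>\beta$, with $\beta>1$ if $p=2$. There are $m_n\in W(\beta,L)$ such that*

$$r_n(\hat\theta[\tilde h];\theta,m_n)-P_n(\beta,L)\longrightarrow\operatorname{tr}[4q-4q^2+2q^3]_p>\kappa_p(\beta).$$

Remark 3. For $p=\beta=1$ this limit is $22/15\approx1.47$, against the optimal value $\kappa_1(1)\approx1.18$.

## 5 Proofs of the theorems

The letters $C,c$ denote positive constants that do not depend on $n$, $Z$, $e$, $\theta$ or $m$. An event is *negligible* if its probability is $O(n^{-r})$ for every $r$. We write $A\prec a$ if $\{|A|>n^\delta a\}$ is negligible for every $\delta>0$. If a variable has fourth moment bounded by a power of $n$, a negligible event contributes $o(1)$ to its second moment.

We often use summation by parts: $|\sum_{\mathcal I}a_ks_k|$ is at most $\|a\|_v$ times the largest absolute sum of the $s_k$ over a subinterval of $\mathcal I$. Also, by (4), $w^{-1}\sum_{0<t_k<1}F(t_k)=\int_0^1F+O(1/w)$ for $F$ of bounded variation.

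Put $u=Ue$, a unit vector in $\mathbf R^n$, and $g_k=\sum_iu_i\psi_k(X_i)$. Let $\Psi_j$ consist of the first $j$ columns of $\Psi$, and let $\Delta_j=\Psi_j^T\Psi_j/n-I$.

**Lemma 1** *Let $j\le N$ and $g=(g_1,\dots,g_j)^T$. Then $\mathbf Egg^T=I$, $\|\Psi_j^TU\|\prec\sqrt j$ and $\|\Delta_j\|\prec\sqrt{j/n}$. In particular, $\mathcal X^c$ is negligible. For a nonrandom bounded diagonal matrix $H$, a vector $a$, and a function $f$ with integral zero,*

$$|\mathbf E\,g^TH\Delta_jHg|\le\frac{Cj^2}n,\qquad|\mathbf E\,\{u^Tf(X)\}\,g^TH\Delta_ja|\le\frac{Cj}n\|f\|_2|a| . \tag{11}$$

Proof. The identity follows from orthonormality. The vector $\psi=(\psi_1,\dots,\psi_j)^T$ satisfies $|\psi|^2\le Cj$. The bounded differences inequality therefore gives the first norm bound, and the matrix Bernstein inequality (Tropp 2012) gives the second.

Each expectation in (11) involves three sums of independent centered variables. Only terms with three equal observation indices survive. Since $\sum u_i^2=1$, the expectations equal $n^{-1}\int\psi^TH(\psi\psi^T-I)H\psi$ and $n^{-1}\int f\psi^TH(\psi\psi^T-I)a$. Now use $|\psi|^2\le Cj$ and the Cauchy–Schwarz inequality. ∎

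The next lemma connects (6) with (10). For a positive definite matrix $A$ put

$$\mathcal K(A)=2\operatorname{tr}\{A-(A\Lambda A)^{1/2}\}-\operatorname{tr}\Pi B,$$

and let $\bar D=[1/(2q)]^{-1}$.

**Lemma 2** *We have $\operatorname{tr}\Pi\bar D=\operatorname{tr}\Pi D$. As $J\to\infty$, both $\mathcal K(D)$ and $\mathcal K(\bar D)$ tend to $\kappa_p(\beta)$, uniformly in $\beta\ge1$. Moreover,*

$$K\Pi=\Pi,\qquad(I-K)^T(I-K)=\Lambda,\qquad2\operatorname{tr}KD-\operatorname{tr}\Pi B=\mathcal K(D). \tag{12}$$

Proof. Let $A$ be $D$ or $\bar D$. Then $0<A\le2I$. If $f$ and $qf$ both belong to the span of $\varphi$, then $A$ maps the coordinates of $f$ to those of $2qf$. Hence the leading $p\times p$ block of $A^i$ is $[(2q)^i]_p$ for $i\le J$. The case $i=1$ gives the first assertion.

The ratio $\det(s^2I+A\Lambda A)/\det(s^2I+A^2)$ equals the determinant $d_A(s)$ of the leading $p\times p$ block of $s^2(s^2I+A^2)^{-1}$. Since $\int_0^\infty\log\frac{s^2+a^2}{s^2+b^2}\,ds=\pi(a-b)$ for $a,b\ge0$,

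$$\mathcal K(A)=-\frac2\pi\int_0^\infty\log d_A(s)\,ds-\operatorname{tr}\Pi B .$$

Approximate $s^2/(s^2+x^2)$ by polynomials on $0\le x\le2$. This shows that, for each $s>0$, $d_A(s)$ converges to the determinant in (6), uniformly in $\beta$. Also $0\le-\log d_A(s)\le p\log(1+4/s^2)$, so dominated convergence applies.

The identities (12) follow from (10) by multiplication, because $\Lambda D^2\Lambda$ and $D\Lambda D$ have the same eigenvalues. ∎

### 5.1 Proof of Theorem 1

Fix $(\beta,L)$ in the relative interior of $\mathcal U$, with the associated $w,t_k,q_k$. Take any sequence of estimators and let $R_n$ be the supremum in the theorem.

We use a normal prior with random variances. As in the empirical Bayes analysis of Efron and Morris (1973), the additional Bayes risk comes from estimating the shrinkage factors.

*Step 1: the prior.* Fix $J$ and $0<a<1/2$, and put $\bar\varphi=\varphi\mathbf 1_{[a,1-a]}$. Let $v\in\mathbf R^{2J+2}$ have a smooth, symmetric, compactly supported density $\lambda$, with covariance $\Sigma_\lambda$ and finite Fisher information matrix $I_\lambda$. Define

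$$q_k(v)=q_k\{1-w^{-1/2}v^T\bar\varphi(t_k)\}\quad(0<t_k<1),\qquad q_k(v)=1/n\quad(t_k=0).$$

Let $j$ be the number of indices with $t_k<1$. Given $v$, let $\vartheta_1,\dots,\vartheta_j$ be independent centered normal variables with variances $\tau_k(v)=1/q_k(v)-1$. These are positive for large $n$. The other coefficients are zero. Write

$$T_v=\operatorname{diag}\tau_k(v),\quad H_v=\operatorname{diag}\{1-q_k(v)\},\quad Q_a=\int_0^1\bar\varphi\bar\varphi^Tq\,dt,\quad F_a=\frac12\int_0^1\bar\varphi\bar\varphi^T\,dt .$$

*Step 2: a ball for each realization.* For $0<t_k<1$ put $s_k=q_k(1+\vartheta_k^2)-1$. Given $v$, these variables are independent and uniformly subexponential, with means $O(w^{-1/2})$. Let $\Omega$ be the event that $|\vartheta|\le n$ and all interval sums of the $s_k$ are at most $\ell\sqrt w$ in absolute value. By Bernstein's inequality, $\Omega^c$ is negligible. Put

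$$\alpha=\sum_k\Pi\Phi_kq_ks_k,\qquad\mathcal R(\vartheta)=\sum_k\{q_k^2\vartheta_k^2+(1-q_k)^2\}.$$

On $\Omega$ we have $|\alpha|\le C\ell$. Since $\alpha^T\varphi(t)$ is affine in $\log t$, there are $\beta',w'$ such that

$$q_k':=(b_k/w')^{\beta'}=t_k^\beta\exp\{-w^{-1/2}\alpha^T\varphi(t_k)\}\qquad\text{whenever }b_k>0 .$$

They satisfy $|\beta'-\beta|+|\log(w'/w)|\le C\ell w^{-1/2}$, and $\beta'=\beta$ if $p=1$.

Set $L'=\sigma^2n^{-1}\sum(\pi b_k)^{2\beta'}\vartheta_k^2$, so that $m\in W(\beta',L')$. Because $\sum q_k^2\vartheta_k^2=\sum q_kh_k^\circ+O(\ell\sqrt w)$, we have $L'=L+o(1)$. Thus $(\beta',L')\in\mathcal U$ for large $n$. By (5),

$$P_n(\beta',L')\le\sum_k\{q_k'^2\vartheta_k^2+(1-q_k')_+^2\}.$$

Indices with $t_k\ge1$ contribute at most $C\ell\sqrt w$ nonzero terms, each $O(\ell^2/w)$. For the other indices, drop the positive part and write $\delta_k=q_k-q_k'$. Taylor expansion and summation by parts give, uniformly on $\Omega$,

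$$P_n(\beta',L')\le\mathcal R(\vartheta)+\sum_{0<t_k<1}\Big\{\frac{\delta_k^2}{q_k}+\Big(\frac{\delta_k^2}{q_k}-2\delta_k\Big)s_k\Big\}+o(1)=\mathcal R(\vartheta)-|\alpha|^2+o(1).$$

Consequently, for every $\theta$ and every $\vartheta\in\Omega$,

$$r_n\le R_n+\kappa_p(\beta)+\mathcal R(\vartheta)-|\alpha|^2+o(1). \tag{13}$$

Under the prior,

$$\mathbf E\mathcal R(\vartheta)=\mathbf E\operatorname{tr}H_v+\mathbf E\sum_{k\le j}\frac{\{q_k(v)-q_k\}^2}{q_k(v)}=\mathbf E\operatorname{tr}H_v+\operatorname{tr}Q_a\Sigma_\lambda+o(1). \tag{14}$$

Given $v$, the mean of $\alpha$ tends to $\Pi Q_av$ and its covariance tends to $\Pi[2q(1-q)^2]\Pi=\Pi(D-B)\Pi$, uniformly in $v$. Therefore

$$\mathbf E|\alpha|^2\to\operatorname{tr}\Pi Q_a\Sigma_\lambda Q_a+\operatorname{tr}\Pi(D-B). \tag{15}$$

*Step 3: elimination of $\theta$.* The observations are equivalent to $\mathcal D=(X,(I-UU^T)Y)$, whose law is free of $\theta$, together with

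$$U^TY/\sigma=\theta'+\zeta,\qquad\theta'=(nV)^{1/2}\theta/\sigma,\quad\zeta=U^T\{m(X)+\xi\}/\sigma .$$

Estimating $e^T\theta'$ is thus equivalent to estimating $e^T\zeta$. The latter is $n^{-1/2}g^T\vartheta$ plus a standard normal variable independent of $(\vartheta,\mathcal D)$.

Give $\theta'$ an independent $\mathcal N(0,s^2I)$ prior and let $s\to\infty$ with $n$ fixed. The total variation distance between the laws of $(\zeta,\mathcal D,\theta'+\zeta)$ and $(\zeta,\mathcal D,\theta')$ tends to zero. Hence the Bayes risk tends to

$$\mathbf E\operatorname{Var}(e^T\zeta\mid\mathcal D)=1+n^{-1}\mathbf E\operatorname{Var}(g^T\vartheta\mid\mathcal D).$$

This convergence is immediate for a bounded target, and follows for $e^T\zeta$ by truncation in $L_2$.

Apply this to the prior conditioned on $\Omega$ and average (13). The conditioning can then be removed at a cost $o(1)$. Indeed, $\Omega^c$ is negligible, and the conditioned Bayes estimate of $g^T\vartheta$ is bounded by $n|g|$. We obtain

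$$R_n+\kappa_p(\beta)\ge\mathbf E\operatorname{Var}(g^T\vartheta\mid\mathcal D)-\mathbf E\mathcal R(\vartheta)+\mathbf E|\alpha|^2-o(1). \tag{16}$$

*Step 4: the Bayes risk.* Let $G_j$ be the leading $j\times j$ block of $G$. Given $(\mathcal D,v)$, the vector $\vartheta$ is normal with covariance $(G_j+T_v^{-1})^{-1}$. Denote its mean by $\mu_v$. Then

$$\mathbf E\operatorname{Var}(g^T\vartheta\mid\mathcal D)=\mathbf E\,g^T(G_j+T_v^{-1})^{-1}g+\mathbf E\operatorname{Var}(g^T\mu_v\mid\mathcal D). \tag{17}$$

We have $G_j-I\le\Delta_j$, and $A^{-1}\ge2H_v-H_vAH_v$ for every positive definite $A$. Hence $(G_j+T_v^{-1})^{-1}\ge H_v-H_v\Delta_jH_v$. By (11), the first term of (17) is at least $\mathbf E\operatorname{tr}H_v-O(w^2/n)$.

For the second term, restrict to $\mathcal X$. Given $X$, the least squares vector $\bar y\sim\mathcal N(\vartheta,G_j^{-1})$ is sufficient, and

$$\mu_v-\mu_0=G_j^{-1}(T_0+G_j^{-1})^{-1}(T_v-T_0)(T_v+G_j^{-1})^{-1}\bar y . \tag{18}$$

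Represent $\bar y$ as $y'$ plus conditionally independent normal noise of covariance $G_j^{-1}-(1-\eta)I$. Here $y'\sim\mathcal N(\vartheta,(1-\eta)I)$, and $(v,y')$ is independent of $X$.

In (18), $\|T_v-T_0\|=O(w^{-1/2})$. Given $(X,v)$, the vector $(T_v+G_j^{-1})^{-1}\bar y$ is centered with bounded covariance. By the resolvent identity, replacing $G_j^{-1}$ by $I$ and $\bar y$ by $y'$ changes (18) by a centered vector whose conditional covariance has norm $O(\eta/w)$. Since $\mathbf E|g|^2=j$, on $\mathcal X$ we get

$$g^T(\mu_v-\mu_0)=g^T(H_v-H_0)y'+o(1)\quad\text{in }L_2,$$

and the main term is bounded in $L_2$.

The variable $g^T\mu_0$ is a function of $\mathcal D$. Revealing $y'$ can only reduce the expected conditional variance, and the law of $v$ given $(\mathcal D,y')$ depends only on $y'$. Since $\mathbf Egg^T\mathbf 1_{\mathcal X}=I+o(1)$ in operator norm, the second term of (17) is at least

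$$\mathbf E\operatorname{tr}\Big\{\frac1w\sum_kq_k^2y_k'^2\,\bar\varphi(t_k)\bar\varphi(t_k)^T\operatorname{Cov}(v\mid y')\Big\}-o(1).$$

The normalized sum tends to $Q_a$ in $L_1$, and $\operatorname{Cov}(v\mid y')$ is bounded. The Fisher information about $v$ in $y'$ is

$$I_n(v)=\sum_k\frac{\nabla\tau_k(v)\nabla\tau_k(v)^T}{2\{\tau_k(v)+1-\eta\}^2},$$

which tends to $F_a$ uniformly in $v$. The inequality of Van Trees (1968) states that $\mathbf E\operatorname{Cov}(v\mid y')\ge\{\mathbf EI_n(v)+I_\lambda\}^{-1}$. Combining this with (14)–(17) gives

$$\liminf R_n+\kappa_p(\beta)\ge\operatorname{tr}Q_a(F_a+I_\lambda)^{-1}-\operatorname{tr}Q_a\Sigma_\lambda+\operatorname{tr}\Pi Q_a\Sigma_\lambda Q_a+\operatorname{tr}\Pi(D-B).$$

*Step 5: the choice of $\lambda$.* Let $a\to0$, so that $Q_a\to I$ and $F_a\to\bar D^{-1}$. Take $\lambda$ proportional to a $\mathcal N(0,\Sigma)$ density times the square of an expanding smooth cutoff. Then $\Sigma_\lambda\to\Sigma$ and $I_\lambda\to\Sigma^{-1}$. For every $\Sigma>0$ we obtain

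$$\liminf R_n+\kappa_p(\beta)\ge\operatorname{tr}(\bar D^{-1}+\Sigma^{-1})^{-1}-\operatorname{tr}\Lambda\Sigma+\operatorname{tr}\Pi(D-B). \tag{19}$$

For $0<\delta<1$ choose

$$A_\delta=\big(\bar D\{(1-\delta)\Lambda+\delta\Pi\}\bar D\big)^{1/2},\qquad\Sigma=\bar DA_\delta^{-1}\bar D-\bar D .$$

The square root is operator monotone, so $0<A_\delta<\bar D$ and $\Sigma>0$. Furthermore,

$$(\bar D^{-1}+\Sigma^{-1})^{-1}=\bar D-A_\delta,\qquad\operatorname{tr}\Lambda\Sigma\le(1-\delta)^{-1}\operatorname{tr}A_\delta-\operatorname{tr}\Lambda\bar D .$$

Letting $\delta\to0$ in (19) and using $\operatorname{tr}\Pi D=\operatorname{tr}\Pi\bar D$ yields $\liminf R_n+\kappa_p(\beta)\ge\mathcal K(\bar D)$. Now let $J\to\infty$ and apply Lemma 2. ∎

### 5.2 Proof of Theorem 2

The function $\hat m$ is determined by $X$, $(I-UU^T)Y$ and the auxiliary noise. These are jointly independent of $U^T\xi$. Since $\sqrt nV^{1/2}(\hat\theta-\theta)=U^T\{\xi+m(X)-\hat m(X)\}$, we have exactly

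$$r_n=\mathbf E\,\mathcal E^2,\qquad\mathcal E=\frac{\sqrt n}\sigma\,u^T\{\hat m(X)-m(X)\}.$$

*Step 1: exceptional designs.* Let $k_0$ be the number of zero $b_k$. The corresponding coefficients are unrestricted, but they cancel in $\hat m-m$ because they are not shrunk. The rest of $m$ is uniformly bounded, by (4) and the Cauchy–Schwarz inequality. So $\mathcal E\mathbf 1_{\mathcal X}$ has polynomially bounded moments. To discard $\mathcal X^c$, it suffices to show the same for each fixed moment of $\|G_{k_0}^{-1}\|$ when $k_0>0$.

By the Cauchy–Binet formula, some $d$ rows of $U$ have a minor whose square is at least $n^{-d}$. Condition on the $X_i$ in these rows. The determinant $\det(nG_{k_0})$ is the Gram determinant of $(U,\Psi_{k_0})$. Thus, for any $k_0$ further rows,

$$\det(nG_{k_0})\ge n^{-d}\big(\det\{\psi_k(X_i)-a_{ik}\}\big)^2$$

with constants $a_{ik}$. The last determinant is a polynomial of bounded degree. Its $L_2$ norm is at least one, since $\det\{\psi_k(X_i)\}$ has squared norm $k_0!$ and is orthogonal to the other terms in its expansion.

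For such a polynomial the probability of a value in $[-s,s]$ is at most $Cs^c$ (Carbery and Wright 2001). Using $r$ disjoint groups of rows gives

$$\mathbf P\{\det(nG_{k_0})\le n^{-d}s^2\}\le(Cs^c)^r .$$

Since $r$ is arbitrary and $\|G_{k_0}\|\le C$, the required moment bounds follow.

*Step 2: coefficients beyond $N$.* Put $f=\sum\vartheta_k\psi_k$ and $f_>=\sum_{k>N}\vartheta_k\psi_k$. By (4),

$$\|f_>\|_2^2\le Cn/N^2,\qquad\|f_>\|_\infty^2\le Cn/N .$$

The conditional bias $\mathbf b$ of $\hat y$ consists of the first $M$ coordinates of $G^{-1}\Psi^T(I-UU^T)f_>(X)/n$. Bernstein's inequality for vectors gives $|\Psi_j^Tf_>(X)/n|\prec\sqrt j/N$ for $j\le N$. Hoeffding's inequality gives $|U^Tf_>(X)|\prec\sqrt{n/N}$. By Lemma 1, on $\mathcal X$,

$$|\mathbf b|\prec\sqrt M/N+\eta/\sqrt N+n^{-1/2}=O(n^{-0.425}).$$

Compare the law of $(X,\hat y,x)$ with the law obtained by deleting this bias. Their Gaussian likelihood ratio is $1+O(n^{-0.4})$ outside an event that is negligible under both. As $Mn^{-0.4}\to0$, it is enough to evaluate the second moment of

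$$\mathcal E=g^T\hat H\hat y-u^Tf(X),\qquad\hat H=\operatorname{diag}\hat h_k(x),$$

under the second law.

*Step 3: expansion.* Under that law, $\zeta=x-(\vartheta_k)_{k\le M}$ may be taken to be $\mathcal N(0,(1+\eta)I)$ and independent of $X$. Gaussian regression gives

$$\hat y=(\vartheta_k)_{k\le M}+\frac{\Gamma\zeta}{1+\eta}+\zeta',$$

where, given $(X,\zeta)$, the vector $\zeta'$ is centered with covariance $\Gamma-\Gamma^2/(1+\eta)$. Hence

$$\mathcal E=u^Tf_1(X)+\frac{g^T\hat H(\Gamma-I)\zeta}{1+\eta}+g^T\hat H\zeta',\qquad f_1=\sum_{k\le M}\hat h_k\Big(\vartheta_k+\frac{\zeta_k}{1+\eta}\Big)\psi_k-f. \tag{20}$$

Given $\zeta$, both $f_1$ and $\hat H$ are nonrandom. Conditioning on $x$ in model (8) shows that

$$\mathbf E\,\mathcal L(\hat h)=\mathbf E\|f_1\|_2^2+\frac\eta{1+\eta}\mathbf E\sum\hat h_k^2 . \tag{21}$$

In particular $\mathbf E\|f_1\|_2^2=O(M)$. By Lemma 1, outside a negligible event and in operator norm,

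$$\Gamma=I-\Delta_M+O(\eta^2),\qquad\Gamma-\frac{\Gamma^2}{1+\eta}=\frac\eta{1+\eta}I+\Delta_M+O(\eta^2).$$

The first term of (20) has second moment $\mathbf E\|f_1\|_2^2$. The third term is orthogonal to the other two. By (11), its second moment equals the last term of (21) up to $O(M^2/n+M\eta^2)+o(1)$.

For any matrix $A$ depending only on $X$, we have

$$g^T\hat HA\zeta\prec\sqrt M\|A\| .$$

To see this, sum by parts in $\hat h$. Given $X$, each partial sum $\sum_{k\le j}g_k(A\zeta)_k$ is normal with variance at most $2|g|^2\|A\|^2$.

The middle term of (20) is therefore $\prec\sqrt M\eta$, and it differs from $-g^T\hat H\Delta_M\zeta/(1+\eta)$ by a quantity $\prec\sqrt M\eta^2$. By (11) and the Cauchy–Schwarz inequality, both its second moment and its expected product with the first term are $O(M^2/n+n^\delta M\eta^2)$, for every $\delta>0$. Since $M\eta^2\le n^{-0.03}$, all remainders tend to zero. ∎

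### 5.3 Proof of Theorem 3

Fix $J\ge\beta_2$ and work in model (8). Quantities without a tilde refer to $h^\circ=h(\beta,w)$, which belongs to $\mathcal P$ for large $n$. We shall prove, uniformly over $\mathcal U$ and $m\in W(\beta,L)$, that

$$\mathbf E\,\mathcal L(h^*)\le P_n(\beta,L)+\mathcal K(D)+o(1). \tag{22}$$

Products of sequences are coordinatewise. Put

$$\|a\|^2=\sum_{k\le M}a_k^2(1+\vartheta_k^2),\qquad\|a\|_x^2=\sum_{k\le M}a_k^2x_k^2,\qquad\omega(h)=\mathcal L(h)-S(h).$$

Let $\mathcal H$ be the nonrandom set of all filters of the forms in steps 2 and 3 of Section 4, with any member of $\mathcal P$ in place of $\tilde h$ and any vector of length at most $\ell^5$ in place of $\tilde K\hat\gamma$. Let $\mathcal A$ consist of the sequences

$$h-h',\qquad q(h-h'),\qquad(h-h')^2,\qquad(1-h)^2-(1-h')^2\qquad(h,h'\in\mathcal H).$$

**Lemma 3** *There is an event $\mathcal B$ of probability at least $1-n^{-10}$ on which, for all $a\in\mathcal A$ and $h,h'\in\mathcal H$,*

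$$\Big|\sum a_k(y_k\varepsilon_k-1)\Big|+\Big|\sum a_k(x_k^2-\mathbf Ex_k^2)\Big|\le C\ell(\|a\|+n^{-1}), \tag{23}$$

$$\omega(h)-\omega(h')=2\sum(h_k-h_k')(y_k\varepsilon_k-1)+O(n^{-c})(1+\|h-h'\|), \tag{24}$$

$$|\omega(h)-\omega(h')|\le C\ell\|h-h'\|+Cn^{-c},\qquad\|h-h'\|\le\|h-h'\|_x+C\ell . \tag{25}$$

Proof. A centered polynomial of degree two in Gaussian variables exceeds $t\ge2$ times its standard deviation with probability at most $e^{-ct}$ (Janson 1997, Theorem 6.7). The two sums in (23) have standard deviations at most $C\|a\|$. The sum $\sum a_k(x_k^2-y_k^2)$ has standard deviation at most $C\sqrt\eta\|a\|$, and its mean is at most $\eta\sqrt M\|a\|\le n^{-0.015}\|a\|$ in absolute value.

The members of $\mathcal A$ are uniformly bounded and vanish where $b_k=0$, while $\sum_{b_k>0}\vartheta_k^2\le Cn$. The set $\mathcal A$ splits into polynomially many pieces, each parametrized by a bounded number of variables with polynomially bounded ranges and Lipschitz constants. It therefore has an $n^{-20}$-net of polynomial size in the maximum norm. A union bound gives (23) and also $|\sum a_k(x_k^2-y_k^2)|\le n^{-c}(1+\|a\|)$.

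Now (24) follows from the identity

$$\omega(h)=\text{const}+2\sum h_k(y_k\varepsilon_k-1)+\sum(1-h_k)^2(y_k^2-x_k^2),$$

where the constant does not depend on $h$. The first part of (25) follows from (23) and (24). For the second part, apply (23) to $a=(h-h')^2$ and use $\|a\|\le C\|h-h'\|$. ∎

Put $\rho_k=\tilde q_k(\tilde q_kx_k^2-1)$. For any sequence $\delta$,

$$S(\tilde h+\tilde q\delta)-S(\tilde h)=\|\tilde q\delta\|_x^2-2\sum\delta_k\rho_k,\qquad\|\tilde q\delta\|_x^2=\sum\delta_k^2(\tilde q_k+\rho_k). \tag{26}$$

**Lemma 4** *Suppose that step 3 is used. Then, for every interval $\mathcal I$,*

$$\Big|\sum_{k\in\mathcal I}\rho_k\Big|\le2\ell^3\sqrt{|\mathcal I|}+2\ell^6, \tag{27}$$

*and $|\hat\gamma|\le C\ell^4$. If $\delta_k=a^T\tilde\Phi_k$ with $|a|\le\ell^5$, then*

$$\|\tilde q\delta\|_x^2=|a|^2+O(n^{-c}),\qquad S(\tilde h+\tilde q\delta)-S(\tilde h)=|a|^2-2a^T\hat\gamma+O(n^{-c}). \tag{28}$$

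*In particular,*

$$S(h^*)-S(\tilde h)=-|\Pi\hat\gamma|^2+O(n^{-c}). \tag{29}$$

Proof. For $\delta=s\mathbf 1_{\mathcal I}$ with $|s|\le1$, the first expression in (26) is at least $-\ell^6$. Give $s$ the sign of $\sum_{\mathcal I}\rho_k$. Then $|s|\,|\sum_{\mathcal I}\rho_k|\le\ell^6+s^2|\mathcal I|$. The choice $|s|=\min(1,\ell^3|\mathcal I|^{-1/2})$ proves (27).

Each coordinate of $\tilde\Phi$ has variation norm $O(\ell\tilde w^{-1/2})$, and $\tilde w\ge n^c$. Summation by parts now bounds $\hat\gamma$ and shows that $\sum\delta_k^2\rho_k=O(n^{-c})$. Also $\sum\tilde q_k\tilde\Phi_k\tilde\Phi_k^T=I+O(1/\tilde w)$. This proves (28). To get (29), take $a=\tilde K\hat\gamma$ and use (12). ∎

Lemma 4 is deterministic. It implies that, for large $n$, $h^*\in\mathcal H$ and $\|h^*\|_v\le C$ for all observations. Also $h_k^*=1$ when $b_k=0$.

Put $F=S(h^\circ)-S(h^\dagger)$. Call an outcome *central* if step 3 is used and $F\le3\ell^6$.

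**Lemma 5** *For large $n$, every outcome in $\mathcal B$ that is not central satisfies $\mathcal L(h^*)\le\mathcal L(h^\circ)-\ell^6/2$.*

Proof. We have $S(h^\dagger)\le S(\tilde h)\le S(h^\circ)$ and

$$S\Big(\frac{h+h'}2\Big)=\frac{S(h)+S(h')}2-\frac14\|h-h'\|_x^2 .$$

The midpoints of $\tilde h$ with $h^\circ$ and with $h^\dagger$ are both candidates in step 2. Consequently, for every outcome,

$$\|\tilde h-h^\circ\|_x\le2\sqrt F,\qquad\|\tilde h-h^\dagger\|_x\le2\sqrt F . \tag{30}$$

If step 2 selects $h^\dagger$, then $F>\ell^6$, and (25) gives $\mathcal L(h^*)-\mathcal L(h^\circ)\le-F+C\ell(\sqrt F+\ell)$.

Otherwise $F>3\ell^6$. By (29), $S(h^*)-S(h^\circ)\le-F+\ell^6+o(1)$. By (25), (28) and (30), $|\omega(h^*)-\omega(h^\circ)|\le C\ell(\sqrt F+\ell^4)$. The assertion follows in both cases. ∎

For central outcomes we need an expansion. Define

$$\gamma=\sum_k\Phi_kq_k(q_kx_k^2-1),\qquad\gamma'=\sum_k\Phi_kq_k(y_k\varepsilon_k-1).$$

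**Lemma 6** *Uniformly over central outcomes in $\mathcal B$, we have $|\gamma|\le C\ell^4$,*

$$|\tilde\beta-\beta|+|\log(\tilde w/w)|\le C\ell^3w^{-1/2}, \tag{31}$$

$$\mathcal L(h^*)-\mathcal L(h^\circ)=-|\Pi\gamma|^2+2\gamma'^TK\gamma+o(1). \tag{32}$$

Proof. By (25) and (30), $\sum(\tilde q_k-q_k)^2\le C\ell^6$. Thus each of the ranges $t_k\in[1/4,1/3]$ and $t_k\in[1/2,2/3]$ contains an index with $|\tilde q_k-q_k|\le C\ell^3w^{-1/2}$. At these two indices,

$$\log(\tilde q_k/q_k)=(\tilde\beta-\beta)\log t_k-\tilde\beta\log(\tilde w/w)=O(\ell^3w^{-1/2}),$$

which proves (31).

Let $\mathcal I_0=\{k:0<b_k<w\wedge\tilde w\}$ and $\mathcal I_1=\{k:w\wedge\tilde w\le b_k<w\vee\tilde w\}$. In this proof $\lesssim$ denotes a bound up to a fixed power of $\ell$. By (31), $|\mathcal I_1|\lesssim w^{1/2}$. Call a sequence $\delta$ *small* if it vanishes outside $\mathcal I_0\cup\mathcal I_1$ and

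$$\|\delta\mathbf 1_{\mathcal I_0}\|_v\lesssim w^{-3/4},\qquad\|\delta\mathbf 1_{\mathcal I_1}\|_v\lesssim w^{-1/2}.$$

By (25)–(27), every interval $\mathcal I$ satisfies

$$\|\tilde q\mathbf 1_{\mathcal I}\|^2+\|\tilde q\mathbf 1_{\mathcal I}\|_x^2\le C(|\mathcal I|+\ell^6). \tag{33}$$

Together with (27), this shows that for small $\delta$

$$\Big|\sum\delta_k\rho_k\Big|+\|\tilde q\delta\|+\|\tilde q\delta\|_x\lesssim w^{-1/4}. \tag{34}$$

Put $\chi_k=q_k/\tilde q_k$, with $\chi_k=1$ when $b_k=0$. On $\mathcal I_0$, $\log\chi_k$ is affine in $\log t_k$, and it is constant if $p=1$. Hence $\log\chi_k=\alpha^T\Phi_k$ there, for a vector $\alpha=\Pi\alpha$ with $|\alpha|\le C\ell^3$. The sequences

$$\chi-1-\alpha^T\tilde\Phi\qquad\text{and the coordinates of}\qquad\chi^i\Phi-\tilde\Phi\quad(i=0,1,2) \tag{35}$$

are small. On $\mathcal I_0$, Taylor expansion in $(\beta,\log w)$ and (31) bound their variation norms by $\lesssim w^{-1}$. On $\mathcal I_1$, each of $\chi-1$, $\Phi$ and $\tilde\Phi$ has variation norm $\lesssim w^{-1/2}$.

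The identity $q_k(q_kx_k^2-1)=\chi_k^2\rho_k+q_k(\chi_k-1)$ gives

$$\gamma=\sum\chi_k^2\Phi_k\rho_k+\sum\Phi_kq_k(\chi_k-1).$$

Using (34), (35) and $\sum q_k\Phi_k\Phi_k^T=I+O(1/w)$, we obtain

$$|\gamma-\hat\gamma-\alpha|\lesssim w^{-1/4}. \tag{36}$$

In particular $|\gamma|\le C\ell^4$.

Next, $h^\circ=\tilde h+\tilde q(1-\chi)$. By (26), (28), (34) and (35),

$$S(h^\circ)-S(\tilde h)=|\alpha|^2+2\alpha^T\hat\gamma+O(n^{-c}). \tag{37}$$

Subtracting this from (29) and using (36) yields

$$S(h^*)-S(h^\circ)=-|\Pi\gamma|^2+o(1). \tag{38}$$

Finally, let $h^\flat=h^\circ+q\,\Phi^TK\gamma$, which belongs to $\mathcal H$. Then

$$h^*-h^\flat=\tilde q\,\{\chi-1+\tilde\Phi^T\tilde K\hat\gamma-\chi\Phi^TK\gamma\}.$$

We have $K\alpha=\alpha$ by (12), and $\|\tilde K-K\|\le C|\tilde\beta-\beta|$. Hence (36) gives $|\alpha+\tilde K\hat\gamma-K\gamma|\lesssim w^{-1/4}$. By (35), the sequence in braces is small. It follows from (25) and (34) that $\omega(h^*)-\omega(h^\flat)=o(1)$.

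Also $\|h^\flat-h^\circ\|\lesssim1$, by (25), (28), (30) and (34). Thus (24) gives $\omega(h^\flat)-\omega(h^\circ)=2\gamma'^TK\gamma+o(1)$. Adding these two relations to (38) proves (32). ∎

Proof of Theorem 3. Fix $m$. Both $\mathcal L(h^*)$ and $\mathcal L(h^\circ)$ have second moments $O(n^2)$, so $\mathcal B^c$ contributes $o(1)$ to their expectations. If $\mathcal B$ contains no central outcome, (22) follows from Lemma 5 and (9).

Suppose that $\mathcal B$ contains a central outcome. Evaluating our bounds at that outcome gives deterministic information about $\vartheta$. For an interval $\mathcal I\subset\{k:0<t_k<1\}$, apply (23) to $a=\tilde q^2\mathbf 1_{\mathcal I}$ and use (27) and (33). This gives

$$\sum_{\mathcal I}\{\tilde q_k^2(1+\vartheta_k^2)-\tilde q_k\}=O(\eta w+\ell^3\sqrt w).$$

By (31), $q_k/\tilde q_k=1+O(n^{-c})$ uniformly in $k$. Therefore

$$\sum_{\mathcal I}\{q_k^2(1+\vartheta_k^2)-q_k\}=O(wn^{-c}). \tag{39}$$

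Summation by parts in (39) shows that $\sum|\Phi_k|^2q_k^2(1+\vartheta_k^2)=O(1)$ and that

$$\operatorname{Cov}\gamma=\sum\Phi_k\Phi_k^Tq_k^4\{2(1+\eta)^2+4(1+\eta)\vartheta_k^2\}=B+o(1),$$

$$\operatorname{Cov}(\gamma,\gamma')=2\sum\Phi_k\Phi_k^Tq_k^3(1+\vartheta_k^2)=D+o(1).$$

By (23), $|\gamma-\mathbf E\gamma|+|\gamma'|\le C\ell$ throughout $\mathcal B$. At the central outcome $|\gamma|\le C\ell^4$, so $|\mathbf E\gamma|\le C\ell^4$. Consequently the variable

$$\Xi=|\Pi\,\mathbf E\gamma|^2-|\Pi\gamma|^2+2\gamma'^TK\gamma$$

satisfies $|\Xi|\le C\ell^5\le\ell^6/2$ throughout $\mathcal B$. Lemmas 5 and 6 now show that

$$\mathcal L(h^*)\le\mathcal L(h^\circ)+\Xi+o(1)$$

at every outcome in $\mathcal B$, central or not. Since $\mathbf E\gamma'=0$, (12) gives

$$\mathbf E\,\Xi=-\operatorname{tr}\Pi B+2\operatorname{tr}KD+o(1)=\mathcal K(D)+o(1). \tag{40}$$

Also $\mathbf E\,\Xi^2=O(\ell^8)$, so $\mathcal B^c$ can be ignored here too. With (9), this proves (22).

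Theorem 2 applies to $h^*$, because $P_n=O(M)$ and all the balls lie in a common $W(1,C_0)$. It gives $r_n\le P_n+\mathcal K(D)+o(1)$. By Lemma 2, the assertion for fixed $J$ holds with $\epsilon_J=\sup_\beta|\mathcal K(D)-\kappa_p(\beta)|$.

Choose an increasing sequence $n_J$ such that the last $o(1)$ is at most $1/J$ whenever $n\ge n_J$, $1\le\beta\le J$ and $1/J\le L/\sigma^2\le J$. With $J_n=\max\{J:n_J\le n\}$, the upper limit in the theorem is at most zero. Theorem 1 gives the matching lower limit. ∎

Proof of Proposition 1. Take $\vartheta_k^2=h_k^\circ/q_k$ when $b_k>0$, and $\vartheta_k=0$ otherwise. Then $m_n\in W(\beta,L)$, equality holds in (9), and $q_k(1+\vartheta_k^2)=1$ whenever $b_k>0$. On $\mathcal B$, (23) and (25) give, for every $h\in\mathcal H$,

$$S(h)-S(h^\circ)=\|h-h^\circ\|_x^2-2\sum(h_k-h_k^\circ)q_k(x_k^2-1-\vartheta_k^2)\ge-C\ell^2 .$$

Hence every outcome in $\mathcal B$ is central.

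The derivation of (37) applies to any Pinsker filter whose parameters $(\beta',\log w')$ are within $C\ell^4w^{-1/2}$ of those of $\tilde h$. By (31), these filters belong to $\mathcal P$. Choose one with $\alpha=-\Pi\hat\gamma+O(n^{-c})$. The minimality of $\tilde h$ then forces $|\Pi\hat\gamma|=O(n^{-c})$. By (25) and (28),

$$\mathcal L(\tilde h)=\mathcal L(\tilde h+\tilde q\,\tilde\Phi^T\Pi\hat\gamma)+o(1).$$

The proof of (32) uses only the smoothness of $K$ and the first two identities in (12). These also hold for $\Pi$, so (32) applies to $\tilde h$ with $\Pi$ in place of $K$. Here $\mathbf E\gamma=O(\eta\sqrt w)=o(1)$. The calculation in (40) and Theorem 2 give the limit $2\operatorname{tr}\Pi D-\operatorname{tr}\Pi B$, which is the stated one.

Finally, $\Lambda D^2\Lambda-(\Lambda D\Lambda)^2=\Lambda D\Pi D\Lambda$ is nonnegative. It is nonzero because $q$ is not affine in $\log t$. Thus $\operatorname{tr}(\Lambda D^2\Lambda)^{1/2}>\operatorname{tr}\Lambda D$, and the limit exceeds $\mathcal K(D)$. Theorem 1, applied on shrinking sets $\mathcal U$ to the estimator with fixed $J$, gives $\mathcal K(D)\ge\kappa_p(\beta)$. ∎
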